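# A short proof of the sharp detection bound for the multiscale signed rank test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohde (2008) proved that a multiscale signed rank test in nonparametric regression detects Hölder alternatives at the optimal sup-norm rate, with a constant corresponding to efficiency $3/\pi$ under Gaussian noise. We give a short, self-contained proof. The power is obtained from an exact formula for the mean of a weighted signed rank sum and the bounded differences inequality. The critical values are bounded by one moment computation. No projection, limit theorem or general result on multiscale processes is used. The argument needs weaker assumptions than the original one and bounds the probability of an error of the second kind.

## 1. Introduction

Suppose that we observe
$$Y_i=l(X_i)+Z_i,\qquad i=1,\dots,n,$$
where $X_1<\dots<X_n$ are fixed points of $[0,1]$ and the errors $Z_i$ are independent with a common symmetric density $f$. The hypothesis $l=0$ is to be tested against smooth functions which are separated from zero in supremum norm.

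The minimax theory of such problems goes back to Ingster; see Ingster (1993). For Gaussian noise, Lepski and Tsybakov (2000) found the exact separation constant, and Dümbgen and Spokoiny (2001) attained it with a multiscale test. Dümbgen (2002) carried the multiscale calibration over to local rank statistics. Rohde (2008) then constructed a test from weighted local signed ranks which keeps its level under all symmetric error laws. Her main result, Theorem 3 of that paper, gives an explicit separation constant for this test, and her Theorem 4 shows that it adapts in rate to unknown smoothness. For later work on scans with non-Gaussian errors, see Arias-Castro et al. (2018), Walther and Perry (2022) and Köhne and Mies (2025). We know of no other proof of these two theorems.

The original proof approximates a local statistic by means of the Hoeffding decomposition, expands the mean and variance of the approximation, and applies Lindeberg's theorem. Three ranges of signal size are distinguished along subsequences. The critical values are controlled through Theorem 6.1 of Dümbgen and Spokoiny (2001).

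We prove both theorems without these tools. Changing one observation moves a normalized signed rank sum very little, so only its mean is needed. That mean is an explicit sum of integrals of $f*f$ with nonnegative terms, and this one formula handles weak and strong signals. For the critical values it suffices to estimate a single moment of the maximum on each dyadic scale.

Several ingredients have predecessors. Expressing Wilcoxon's statistic through pairwise sums is due to Tukey (1949). Arias-Castro et al. (2018) study the power of an unweighted scan of global ranks through moments of the ranks. Our increment bound (5) is a version of estimates in Dümbgen (2002) and Rohde (2008), and the use of Taylor polynomials for $\beta>1$ follows the latter. Chaining in $L_p$ from a level depending on $p$ appears in Dirksen (2015). For scale-dependent nets in scan problems, see Sharpnack (2018) and Walther and Perry (2022).

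Section 2 describes the test and bounds its critical values. Section 3 states the results on power, and Section 4 notes an extension. The proofs are in Section 5.

We assume throughout:

**(D)** $X_i=H^{-1}(i/n)$, where $H$ is the distribution function of a continuous, strictly positive density $h$ on $[0,1]$.

For $\beta,L>0$, the class $\mathcal H(\beta,L)$ consists of the functions $g$ on $[0,1]$ whose derivative of order $k=\lceil\beta\rceil-1$ satisfies $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^{\beta-k}$. We put
$$\mathcal H_h(\beta,L):=\{l: l\sqrt h\in\mathcal H(\beta,L)\},\qquad \rho_n:=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},$$
and write $\|g\|_J:=\sup_{x\in J}|g(x)|$.

## 2. The multiscale signed rank statistic

A *kernel* is a continuous function $\psi:[0,1]\to[0,1]$ of bounded variation which is not identically zero. It is extended by zero to $\mathbb R$. The upper bound $1$ is no restriction, since the statistics below are unchanged when $\psi$ is multiplied by a positive constant. For $1\le j<k\le n$ and $1\le i\le n$ let
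$$\psi_{jk}(x):=\psi\Big(\frac{x-X_j}{X_k-X_j}\Big),\qquad R_{jk}(i):=\#\{r: j\le r\le k,\ |Y_r|\le|Y_i|\}.$$
With the convention $0/0=0$, Rohde's statistics are
$$T_{jk}:=\frac{\sum_{i=j}^k\psi_{jk}(X_i)\operatorname{sign}(Y_i)R_{jk}(i)}{\big(\sum_{i=j}^k\psi_{jk}(X_i)^2R_{jk}(i)^2\big)^{1/2}},\qquad T_n:=\max_{j<k}\Big\{|T_{jk}|-\sqrt{2\log\frac n{k-j}}\Big\}.$$

Under the hypothesis, the signs are independent Rademacher variables, independent of the rank vector $R:=R_{1n}$. Fix $\alpha\in(0,1)$, and let $\kappa_\alpha(R)$ be the $(1-\alpha)$-quantile of the null distribution of $T_n$ given $R$. The test is $\phi_n:=1\{T_n>\kappa_\alpha(R)\}$.

**Theorem 1.** *There is a constant $C=C(\psi,h)$ such that for all $n\ge2$, all $x\ge3$ and every rank vector $R$,*
$$\mathbb P_0(T_n>x\mid R)\le Cx^8e^{-x^2/2}.$$
*In particular, $\kappa_\alpha(R)$ is bounded above uniformly in $n$ and $R$.*

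## 3. Asymptotic power and adaptivity

From now on we assume that $q_0:=\int f^2<\infty$. The first result concerns an arbitrary kernel.

**Theorem 2 (Rate-optimality).** *Let $\beta,L>0$ and*
$$K:=\max\Big\{4L,\ \frac{10\lceil\beta\rceil}{q_0(\int\psi)^2}\Big\}.$$
*For all sufficiently large $n$, every $l\in\mathcal H_h(\beta,L)$ with $\|l\sqrt h\|_{[0,1]}\ge K\rho_n$ satisfies $\mathbb P_l(\phi_n=0)\le n^{-2/9}$.*

The conclusion persists if $K$ is increased, so this contains Theorem 4 of Rohde (2008).

For the sharp bound, let $\beta\in(0,1]$ and put
$$\gamma_\beta(x):=(1-|x|^\beta)_+,\qquad\psi_\beta(x):=\gamma_\beta(2x-1),\qquad d^*:=\Big(\frac{2L^{1/\beta}}{(2\beta+1)\,12q_0^2\,\|\gamma_\beta\|_2^2}\Big)^{\beta/(2\beta+1)}.$$
We require a weak continuity condition:

**(M)** As $t\downarrow0$,
$$\sup_{|x-y|\le t}|h(x)-h(y)|+\int\big(f(y+t)-f(y)\big)^2dy=O\big((\log(1/t))^{-1/2}\big).$$

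**Theorem 3.** *Let $\beta\in(0,1]$, $L>0$ and $\psi=\psi_\beta$, and assume* (M). *Let $J\subset(0,1)$ be a compact interval, and let $\varepsilon_n\to0$ with $\varepsilon_n\sqrt{\log n}\to\infty$. Then there is a constant $c>0$ such that for all sufficiently large $n$,*
$$\inf_{\substack{l\in\mathcal H_h(\beta,L):\\ \|l\sqrt h\|_J\ge(1+\varepsilon_n)d^*\rho_n}}\mathbb P_l(\phi_n=1)\ \ge\ 1-2\exp(-c\,\varepsilon_n^2\log n).$$
*In particular, the infimum tends to $1$.*

**Remark** (*The original assumptions*). Rohde assumes that $h$ has bounded variation and modulus of continuity $O(1/\log(1/t))$, and that $f'$ exists and is bounded and integrable. Then $f$ is bounded, and the integral in (M) is at most $t^2\|f'\|_\infty\|f'\|_1$. Hence Theorem 3 contains her Theorem 3, with the same constant and the same range of $\varepsilon_n$. It also covers all error densities of bounded variation, for which the integral is $O(t)$. Examples are the uniform and the double exponential density.

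**Relative asymptotic efficiency.** Under regularity conditions on $f$, Theorem 2 of Rohde (2008) gives a lower bound for all tests. Its constant $d_*$ is obtained from $d^*$ by replacing $12q_0^2$ with the Fisher information $I(f)$. Thus $(d_*/d^*)^{(2\beta+1)/\beta}=12q_0^2/I(f)$, which is $3/\pi$ for Gaussian errors. We neither use nor reprove this lower bound, nor the limit law of $T_n$ in her Theorem 1.

**Adaptivity.** The estimates in the proof of Theorem 2 are uniform for $(\beta,L)$ in compact subsets of $(0,\infty)^2$. Those for Theorem 3 are uniform for $L$ in compact subsets of $(0,\infty)$. The adaptive versions of both statements therefore hold as well.

## 4. An extension

Condition (M) serves only to make certain relative errors $O(\tau)$ with $\tau=(\log n)^{-1/2}$. Without it, the proof of Theorem 3 remains valid with some null sequence $\tau\ge(\log n)^{-1/2}$. So for every square integrable symmetric density and every design satisfying (D), the power tends to one uniformly at separation $(1+\varepsilon)d^*\rho_n$, for each fixed $\varepsilon>0$.

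## 5. Proofs

The letter $C$ denotes positive constants which may change from line to line. They do not depend on $n$, $l$, the ranks or the window $(j,k)$, and the same holds for all $O$ and $o$ terms. The Euclidean norm is written $\|\cdot\|$.

We quote two classical inequalities.

* *Bounded differences* (McDiarmid, 1989). Let $F$ be a function of $m$ independent random variables which changes by at most $a$ when one argument is changed. Then $\mathbb P(F-\mathbb EF\ge y)\le\exp(-2y^2/(ma^2))$ for $y>0$.
* *Markov's inequality for polynomials* (Borwein and Erdélyi, 1995, Chapter 5). If $Q$ has degree at most $d$ and $U$ is an interval of length $b$, then $\|Q'\|_U\le2d^2b^{-1}\|Q\|_U$. This is needed only for Theorem 2 with $\beta>1$, and hence not for Theorem 3.

Put $X_0:=0$. By (D), each cell $[X_{i-1},X_i]$ has $h$-mass $1/n$, so
$$1/(Cn)\le X_i-X_{i-1}\le C/n.\tag{1}$$
For a window $(j,k)$, let $h_-$ and $h_+$ be the minimum and maximum of $h$ on $[X_j,X_k]$. Let $\varphi$ be $\psi$ or $\psi^2$. Comparing cell by cell, we see that $\sum_{i=j}^k\varphi_{jk}(X_i)$ differs from $n\int\varphi_{jk}h$ by at most $1+TV(\varphi)$. Therefore
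$$\sum_{i=j}^k\varphi_{jk}(X_i)\ \ge\ n(X_k-X_j)h_-\int\varphi-C\ \ge\ (k-j)\frac{h_-}{h_+}\int\varphi-C.\tag{2}$$

### Proof of Theorem 1

We condition on $R$. For a window $I=(j,k)$ define vectors in $\mathbb R^n$ by
$$w_I(i):=\psi_{jk}(X_i),\qquad v_I(i):=w_I(i)R_{jk}(i),\qquad a_I:=v_I/\|v_I\|.$$
Then $T_I=\langle a_I,\xi\rangle$, where $\xi$ has independent Rademacher entries. Fix $M\in[1,n]$ and let $W:=\{(j,k):M/2<k-j\le M\}$. We show that
$$\mathbb P_0\Big(\max_{I\in W}|T_I|>t\Bigm|R\Big)\le C\,\frac nM\,t^8e^{-t^2/2}\qquad(t\ge3).\tag{3}$$

This suffices. Take $M=2^{-s}n$ for $0\le s\le\log_2n$; the corresponding sets $W$ cover all windows. On the $s$th set the penalty in $T_n$ is at least $\lambda_s:=\sqrt{2s\log2}$. Applying (3) with $t=x+\lambda_s$ gives
$$\mathbb P_0(T_n>x\mid R)\le Cx^8e^{-x^2/2}\sum_{s\ge0}(1+\lambda_s)^8e^{-3\lambda_s},\tag{4}$$
and the series converges.

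*Step 1.* Let $I=(j,k)$ and $I'=(j',k')$ belong to $W$, and put $\Delta:=|j-j'|+|k-k'|$. We claim that
$$\|a_I-a_{I'}\|^2\le C\Delta/M.\tag{5}$$
The left side is at most $4$, so we may assume that $\Delta\ge1$ and that $M$ exceeds a large constant. By (2), $u:=\|w_I\|^2/2\ge M/C$. At most $u$ indices of the window have rank at most $u$, whence
$$\|v_I\|^2\ge u^2(\|w_I\|^2-u)=u^3\ge M^3/C.$$

Since $\psi$ has bounded variation, it is an integral, with respect to a finite signed measure, of indicators of half-lines with endpoints $z\in[0,1]$. The two rescalings of such an indicator jump at $(1-z)X_j+zX_k$ and at $(1-z)X_{j'}+zX_{k'}$. By (1) they differ at no more than $C\Delta$ design points. Hence $\|w_I-w_{I'}\|_1\le C\Delta$.

All local ranks and both window sizes are at most $2M$, and $|R_{jk}(i)-R_{j'k'}(i)|\le\Delta$. It follows that $\|v_I-v_{I'}\|_1\le CM\Delta$ and $\|v_I-v_{I'}\|_\infty\le2M$, so $\|v_I-v_{I'}\|^2\le CM^2\Delta$. Now (5) follows from $\|a_I-a_{I'}\|\le2\|v_I-v_{I'}\|/\|v_I\|$.

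*Step 2.* Let $p$ be the even integer in $(t^2-2,t^2]$, so that $p\ge8$. Let $m_p$ be the $p$th moment of the standard normal law. Stirling's formula gives $m_p\le C(p/e)^{p/2}$. Expanding the power and comparing with normal moments shows that $\mathbb E\langle a,\xi\rangle^p\le m_p\|a\|^p$. Thus, for any $N$ vectors $a$ of norm at most $\delta$,
$$\big\|\max_a|\langle a,\xi\rangle|\big\|_{L_p}\le(Nm_p)^{1/p}\delta.\tag{6}$$

For $r=0,1,\dots$, partition the plane into nested grids of squares with side $Mp^{-2}2^{-r}$. At most $4^rN_0$ squares of level $r$ meet $W$, where $N_0:=6p^4n/M$. Select one element of $W$ in each of them, and let $\pi_rI$ be the element selected in the square containing $I$. For large $r$ we have $\pi_rI=I$, so
$$T_I=T_{\pi_0I}+\sum_{r\ge1}(T_{\pi_rI}-T_{\pi_{r-1}I}).$$
As $\pi_rI$ determines $\pi_{r-1}I$, there are at most $4^rN_0$ different increments of level $r$. By (5), their coefficient vectors have norm at most $C2^{-r/2}/p$. Hence (6) yields
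$$\Big\|\max_{I\in W}|T_I|\Big\|_{L_p}\le(N_0m_p)^{1/p}\Big(1+\frac Cp\sum_{r\ge1}4^{r/p}2^{-r/2}\Big)\le(N_0m_p)^{1/p}\Big(1+\frac Cp\Big).$$
Since $(1+C/p)^p\le e^C$, the probability in (3) is at most
$$CN_0m_pt^{-p}\le C(n/M)\,t^8e^{-p/2}.$$
As $p>t^2-2$, this proves (3). $\square$

### A single window

Fix $j<k$ and let all indices range over $j,\dots,k$. Write $m:=k-j+1$, $w_i:=\psi_{jk}(X_i)$, $\mu_i:=l(X_i)$ and $R_i:=R_{jk}(i)$. Then $T_{jk}=S/\sqrt V$, where
$$S:=m^{-3/2}\sum_iw_i\operatorname{sign}(Y_i)R_i,\qquad V:=m^{-3}\sum_iw_i^2R_i^2\le1.$$
For $i\ne r$, symmetry of $f$ implies that $Z_r+Z_i$ and $Z_r-Z_i$ have the same even density
$$q(t)=\int f(y)f(y+t)\,dy=q_0-\frac12\int\big(f(y+t)-f(y)\big)^2dy.\tag{7}$$
It is continuous and bounded by $q(0)=q_0$. Put $q_*(\eta):=\min_{|t|\le2\eta}q(t)$.

**Lemma.** *Let $y,\theta,\eta>0$.*

(a) *Each of the events $\{S<\mathbb ES-y\}$ and $\{V>\mathbb EV+y/\sqrt m\}$ has probability at most $e^{-2y^2/9}$.*

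(b) *If $\mu_i\ge\theta$ for all $i$, then $\mathbb ES\ge2\theta q_*(\theta)\,m^{-3/2}\big((\sum_iw_i)^2-m\big)$.*

(c) *If $\theta w_i\le\mu_i\le\eta$ for all $i$, then*
$$\mathbb ES\ge2\theta q_*(\eta)\frac{m-1}{m^{3/2}}\|w\|^2,\qquad\mathbb EV\le\Big(\frac13+\frac1m+16q_0\eta\Big)\frac{\|w\|^2}{m}.$$

*Proof.* Changing one observation changes its own signed rank by at most $2m$ and every other rank by at most $1$. So $S$ changes by at most $3/\sqrt m$ and $V$ by at most $3/m$. The bounded differences inequality gives (a).

Let $G$ be the distribution function of $q$. For $i\neq r$, almost surely,
$$\operatorname{sign}(Y_i)\,1\{|Y_r|\le|Y_i|\}=1\{Y_r+Y_i>0\}-1\{Y_r-Y_i>0\}.$$
The expectation of this variable is therefore
$$u_{ir}:=G(\mu_r+\mu_i)-G(\mu_r-\mu_i).$$
In (b) and (c) all $\mu_i$ are nonnegative, so $u_{ir}\ge0$ and $\mathbb E\operatorname{sign}(Y_i)\ge0$. Thus
$$m^{3/2}\,\mathbb ES=\sum_iw_i\,\mathbb E\operatorname{sign}(Y_i)+\sum_{i\ne r}w_iu_{ir}\ \ge\ \sum_{i\ne r}w_iu_{ir}.\tag{8}$$

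For (b), use $w_i\ge w_iw_r$ in (8), together with
$$u_{ir}+u_{ri}=2G(\mu_i+\mu_r)-1\ge4\theta q_*(\theta).$$
For the first part of (c), use $u_{ir}\ge2\mu_iq_*(\eta)\ge2\theta w_iq_*(\eta)$.

Finally, let $R_i^\circ$ be the rank of $|Z_i|$ among $|Z_j|,\dots,|Z_k|$. It is uniform on $\{1,\dots,m\}$, so $\mathbb E(R_i^\circ)^2\le m^2/3+m$. The order of $|Y_r|,|Y_i|$ can differ from that of $|Z_r|,|Z_i|$ only if $|Z_r+Z_i|\le2\eta$ or $|Z_r-Z_i|\le2\eta$. This has probability at most $8q_0\eta$. Hence
$$\mathbb ER_i^2\le\mathbb E(R_i^\circ)^2+2m\,\mathbb E|R_i-R_i^\circ|\le m^2/3+m+16q_0\eta m^2,$$
which completes (c). $\square$

In the two remaining proofs, $g:=l\sqrt h$. Replacing all $Y_i$ by $-Y_i$ leaves the test unchanged, so we may assume that $g$ is positive at the point where $|g|$ is large. We also assume that $n$ is sufficiently large.

### Proof of Theorem 2

Let $g(x_0)=A:=\|g\|_{[0,1]}\ge K\rho_n$. Put $b:=\rho_n^{1/\beta}$, so that $nb\rho_n^2=\log n$. Take an interval $U\subset[0,1]$ of length $b$ with endpoint $x_0$, and let $U_0$ be its subinterval of length $b/(10\lceil\beta\rceil^2)$ with endpoint $x_0$. We claim that $g\ge A/2$ on $U_0$.

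The Taylor polynomial $Q$ of $g$ at $x_0$ of order $\lceil\beta\rceil-1$ satisfies $\|g-Q\|_U\le Lb^\beta\le A/4$. If $\beta\le1$, then $Q=A$ and the claim follows. Otherwise $\|Q\|_U\le5A/4$, and Markov's inequality gives $\|Q'\|_U\le5\lceil\beta\rceil^2A/(2b)$. So $Q\ge3A/4$ on $U_0$, and the claim follows again.

Let $X_j$ and $X_k$ be the first and last design points in $U_0$. Part (b) of the lemma applies with $\theta:=K\rho_n/(2\sqrt{h_+})\to0$. By (2) and the uniform continuity of $h$,
$$m=(1+o(1))\frac{nbh_+}{10\lceil\beta\rceil^2}\to\infty,\qquad\sum_iw_i\ge(1-o(1))\,m\int\psi.$$
Consequently, by the choice of $K$,
$$\mathbb ES\ge(1-o(1))\,2\theta q_0\sqrt m\Big(\int\psi\Big)^2\ge(1-o(1))\sqrt{10\log n}\ge3\sqrt{\log n}.$$
Apply (a) with $y=\sqrt{\log n}$ and recall that $V\le1$. With probability at least $1-n^{-2/9}$ we have $T_{jk}\ge S\ge2\sqrt{\log n}$, and so $T_n\ge(2-\sqrt2)\sqrt{\log n}$. By Theorem 1 this exceeds $\kappa_\alpha(R)$. $\square$

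### Proof of Theorem 3

Since $\varepsilon_n\to0$, Theorem 2 settles all alternatives with $\|g\|_{[0,1]}\ge K\rho_n$. We may thus assume that $|l|\le\eta:=K\rho_n/\sqrt{\min h}$. Put
$$\delta:=d^*\rho_n,\qquad b:=(\delta/L)^{1/\beta},\qquad\Lambda:=\sqrt{\frac{2\log n}{2\beta+1}},\qquad\tau:=(\log n)^{-1/2}.$$
The definition of $d^*$ says precisely that
$$\sqrt{12}\,q_0\|\gamma_\beta\|_2\,\delta\sqrt{nb}=\Lambda.\tag{9}$$

*Step 1.* We choose the window. Let $x_0\in J$ satisfy $g(x_0)\ge(1+\varepsilon_n)\delta$. Let $X_j$ and $X_k$ be the first and last design points in $[x_0-b,x_0+b]\subset[0,1]$, and write $[X_j,X_k]=[z-b',z+b']$. By (1), $|z-x_0|\le C/n$ and $b-C/n\le b'\le b$.

As $n^{-\beta}=o(\varepsilon_n\delta)$, the Hölder condition gives $g(z)\ge(1+\varepsilon_n/2)\delta$. For $x\in[X_j,X_k]$ it then gives
$$g(x)\ge(1+\varepsilon_n/2)\delta-\delta\,|x-z|^\beta/b^\beta\ge(1+\varepsilon_n/2)\,\delta\,\psi_{jk}(x).$$
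Hence part (c) of the lemma applies with $\theta:=(1+\varepsilon_n/2)\delta/\sqrt{h_+}$. Moreover, $n/(k-j)\le C/b\le n^{1/(2\beta+1)}$, so the penalty of this window is at most $\Lambda$.

*Step 2.* We bound $T_{jk}$ from below. Each of $b$, $\eta$ and $1/(nb)$ is at most a fixed negative power of $n$, and $m\ge nb/C$. So (M) and (7) imply
$$h_-/h_+=1-O(\tau),\qquad q_*(\eta)=q_0(1-O(\tau)).$$
Since $2\int\psi_\beta^2=\|\gamma_\beta\|_2^2$, inequality (2) shows that
$$\|w\|^2\ge(1-O(\tau))\,nb\,h_+\|\gamma_\beta\|_2^2,\qquad\sigma^2:=\frac{\|w\|^2}{3m}\in[1/C,1/3].$$
Part (c) and (9) now yield $\mathbb EV\le\sigma^2(1+O(\tau))$ and
$$\frac{\mathbb ES}{\sigma}\ge(1-O(\tau))\sqrt{12}\,q_0\,\theta\|w\|\ge\big(1+\varepsilon_n/2-O(\tau)\big)\Lambda.$$

Apply (a) with $y:=\sigma\varepsilon_n\Lambda/4$, noting that $y/\sqrt m=O(\tau)$. For some $c>0$, outside an event of probability $2\exp(-c\varepsilon_n^2\log n)$,
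$$S\ge\sigma\big(1+\varepsilon_n/4-O(\tau)\big)\Lambda>0\qquad\text{and}\qquad V\le\sigma^2(1+O(\tau)).$$
These inequalities imply
$$T_n\ge T_{jk}-\Lambda\ge\big(\varepsilon_n/4-O(\tau)\big)\Lambda.$$
The right side tends to infinity, because $\varepsilon_n/\tau\to\infty$ and $\tau\Lambda$ is constant. By Theorem 1 it eventually exceeds $\kappa_\alpha(R)$ for every $R$. $\square$
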